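\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\bA}{\mathbf A}
\newcommand{\bS}{\mathbf S}
\newcommand{\bz}{\mathbf z}
\newcommand{\bt}{\mathbf t}
\newcommand{\cC}{\mathcal C}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cJ}{\mathcal J}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Proof}{\noindent{\it Proof.} }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{\bf Limiting Spectral Radii of Truncated Circular Orthogonal, Unitary and Symplectic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Take an $n$ by $n$ matrix from one of Dyson's three circular ensembles and keep its upper left $p_n$ by $p_n$ block. For the unitary ensemble, the spectral radius of this block is known to be asymptotically Gumbel when $p_n\to\infty$ and $n-p_n\to\infty$; the last open range was settled by Miao and Qi. The known proofs rest on the determinantal structure of the unitary case. We prove the Gumbel law for the circular orthogonal and circular symplectic ensembles under the same two conditions, with no restriction on the relative growth of $p_n$ and $n-p_n$. One explicit equation gives the normalizing constants for all three ensembles. Under these conditions we also show that the outermost eigenvalues converge to a Poisson process and that, in the orthogonal and symplectic cases, their condition numbers have independent Gaussian fluctuations.
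\end{abstract}

\section{Introduction}

The extreme eigenvalues of a large random matrix depend on its symmetry. For the Gaussian orthogonal, unitary and symplectic ensembles they follow three different Tracy--Widom laws. For the complex Ginibre ensemble, Rider~\cite{Rider} showed that the spectral radius, that is, the largest modulus of an eigenvalue, is asymptotically Gumbel. Here we study the spectral radius of truncations of Dyson's circular ensembles~\cite{Dyson}. These matrices model open chaotic quantum systems. The eigenvalue of largest modulus describes the longest-lived state, and the orthogonal and symplectic ensembles describe systems with time-reversal symmetry.

We index the ensembles by $\beta=1,2,4$, and put $d=1$ for $\beta=1,2$ and $d=2$ for $\beta=4$. Let $J_r$ be the $r\times r$ identity if $d=1$, and the direct sum of $r$ copies of $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$ if $d=2$. Let $U$ be Haar distributed on the unitary group of order $dn$. The circular unitary ensemble is $U$ itself. The circular orthogonal ($\beta=1$) and circular symplectic ($\beta=4$) ensembles are given by
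\[
J_n^{-1}U^\top J_nU .
\]
They should not be confused with the Haar measures on the orthogonal and symplectic groups. Let $\bA$ be the upper left $dp_n\times dp_n$ block, where $1\le p_n<n$, and let $k_n=n-p_n$. For $\beta=4$ each eigenvalue of $\bA$ is double and we list it once. In all cases the eigenvalues are denoted by $\bz_1,\dots,\bz_{p_n}$.

For $\beta=2$, \.Zyczkowski and Sommers~\cite{ZS} found that the eigenvalues form a determinantal process. Their moduli can then be represented by independent Beta variables. Jiang and Qi~\cite{JQ}, Gui and Qi~\cite{GQ} and Miao and Qi~\cite{MQ} used this representation to obtain the limit law of the spectral radius in successive ranges of $k_n$. The last paper treats $k_n\to\infty$ with $k_n(\log n)^3/n\to0$. Ma and Meng later obtained rates of convergence~\cite{MM1}, as well as a normalization valid in all ranges and the limit law of the rightmost eigenvalue~\cite{MM2}. All of these results concern $\beta=2$.

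For $\beta=1$ and $\beta=4$ the matrix $\bA$ is complex symmetric or complex self-dual, and no such representation is known. When $k_n=1$, Killip and Kozhan~\cite{KK} computed the joint eigenvalue density, and Li and Valk\'o~\cite{LV} found the edge limit. Sommers, Fyodorov and Titov~\cite{SFT} computed the mean density of resonances in a related Gaussian model. For complex symmetric Gaussian matrices, Akemann, Fyodorov and Savin~\cite{AFS} derived the joint density of one eigenvalue and its eigenvector, and found an edge profile different from that of the Ginibre ensemble. Xiao, Chen and Ryu~\cite{XCR} obtained joint eigenvalue densities for the Gaussian symmetric and self-dual ensembles. These papers do not give the limit law of the spectral radius of $\bA$ as $k_n\to\infty$.

In this paper we obtain that law for all three ensembles, assuming only that $p_n\to\infty$ and $k_n\to\infty$. This contains the main theorem of~\cite{MQ} and extends it to the other two symmetry classes. The results are stated in Section~\ref{main}. Section~\ref{proofs} contains the auxiliary lemmas, followed by the proofs of the theorems.

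\section{Main Results}\label{main}

Our only assumption is
\begin{equation}\label{cond}
p_n\to\infty\quad\mbox{and}\quad k_n=n-p_n\to\infty\quad\mbox{as }n\to\infty .
\end{equation}
Write $\Lambda(s)=\exp(-e^{-s})$ for the Gumbel distribution function. For comparison, we first collect what is known in the unitary case.

\begin{theorem}[\cite{JQ,GQ,MQ}; see also \cite{MM2}]\label{old}
Let $\beta=2$. Under \eqref{cond}, a suitable affine normalization of $\max_j|\bz_j|$ converges weakly to $\Lambda$. If $k_n=k$ is fixed, a suitable affine normalization converges weakly to the reversed Weibull law with index $k$.
\end{theorem}

To define our normalizing constants, put
\[
h_n=\frac{p_nk_n}{n},\qquad I_n(y)=p_n\log\frac{p_n}{ny}+k_n\log\frac{k_n}{n(1-y)},\quad 0<y<1 .
\]
Let $x_n$ be the solution in $(p_n/n,1)$ of
\begin{equation}\label{xn}
\Big(\frac{\beta(nx-p_n)^2}{2h_n}\Big)^{\beta/2}e^{\beta I_n(x)/2}
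=\frac{\Gamma(1+\beta/2)\,p_n}{\sqrt{\pi\beta h_n}} .
\end{equation}
The left side increases from $0$ to $\infty$ on this interval, so there is exactly one solution. Set
\[
A_n=\sqrt{x_n},\qquad B_n=\frac{\sqrt{x_n}\,(1-x_n)}{\beta(nx_n-p_n)} .
\]

\begin{theorem}\label{gumbel}
Let $\beta\in\{1,2,4\}$. Under \eqref{cond}, $(\max_{1\le j\le p_n}|\bz_j|-A_n)/B_n$ converges weakly to $\Lambda$.
\end{theorem}

Theorem~\ref{gumbel} follows from a description of all the outermost eigenvalues. The condition number of $\bz_j$ is the operator norm of its spectral projection. We denote it by $\bt_j^{-1/2}$, and put
\[
t_n=\frac{nx_n-p_n}{k_nx_n}\in(0,1),\qquad
\mathbf g_j=\sqrt{\frac{\beta h_n}{2}}\;\frac{t_n-\bt_j}{1-t_n}.
\]

\begin{theorem}\label{poisson}
Let $\beta\in\{1,2,4\}$, assume \eqref{cond}, and fix $s_0\in\mathbb R$. The points
\[
\Big(\frac{|\bz_j|-A_n}{B_n},\ \arg\bz_j\Big)\quad\mbox{with }|\bz_j|>A_n+s_0B_n
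\]
converge in distribution, as a finite point process, to the Poisson process on $(s_0,\infty)\times(\mathbb R/2\pi\mathbb Z)$ with intensity $e^{-s}\,ds\,d\theta/(2\pi)$. For $\beta=1,4$ the convergence holds jointly with the marks $\mathbf g_j$, which in the limit are independent standard normal variables, independent of the points.
\end{theorem}

\noindent{\bf Remark 1.} Let $\varphi(\lambda)=\lambda-1-\log\lambda$ and write $x_n=1-k_n\lambda_n/n$. Suppose that $k_n\to\infty$ and $k_n(\log n)^3/n\to0$, as in~\cite{MQ}. Lemma~\ref{par} below and its proof give $I_n(x_n)=k_n\varphi(\lambda_n)+o(1)$. For $\beta=2$, equation \eqref{xn} becomes
\[
k_n\varphi(\lambda_n)+2\log(1-\lambda_n)=\log\frac{n}{\sqrt{2\pi}\,k_n^{3/2}}+o(1),
\]
and $B_n\sim\lambda_n/(2A_nn(1-\lambda_n))$. The term $o(1)$ moves $A_n$ by $o(B_n)$, so we recover Theorem 4 of~\cite{MQ}. (Equation (2.8) there is printed with $2\pi$; the proof of its Lemma 3.7 uses $\sqrt{2\pi}$.)

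The symmetry class can matter already at leading order. If $k_n/\log n\to\gamma\in(0,\infty)$, then \eqref{xn} and Theorem~\ref{gumbel} show that $n(1-\max_j|\bz_j|^2)/k_n$ converges in probability to the root in $(0,1)$ of $\varphi(\lambda)=2/(\beta\gamma)$.

\medskip
\noindent{\bf Remark 2.} The new cases are $\beta=1$ and $\beta=4$. We include a short determinantal proof for $\beta=2$ to cover the present normalization. We do not treat bounded $k_n$, and we do not obtain a rate of convergence.

For $\beta=1,4$ we compute every factorial moment of the eigenvalue process by a Kac--Rice formula for invariant subspaces (Lemma~\ref{KR}). The Kac--Rice approach to a single non-Hermitian eigenvalue is due to Fyodorov~\cite{Fy} and was used in~\cite{AFS}; our triangular coordinates are a version of the partial Schur decomposition of~\cite{EKS}. The Jacobian in the formula is a product of determinants with a strong finite-rank perturbation. The main step is to estimate it uniformly in the truncation, even when eigenvalues are close together (Lemma~\ref{det}). We expand it in a series with nonnegative terms and compare the series termwise with its Gaussian limit. Jack polynomial expansions of unperturbed characteristic polynomials appear in~\cite{SSD,Fo2}, and the Gaussian limit is of the kind studied in~\cite{BCG}.

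\section{Proofs}\label{proofs}

We assume \eqref{cond} throughout and drop the subscript $n$ from $p,k,h,x,t$ and $I$. Put
\[
\rho=\frac pn,\quad \Delta=nx-p,\quad L=\frac{\Delta^2}{h},\quad \delta=1-\frac\rho x,\quad
\kappa=\frac{1-x}{\sqrt h},\quad \omega=\frac{1-t}{t\sqrt h}.
\]
The definition of $t$ is equivalent to $x(1-t)/(1-x)=p/k$. We write $\lg y=\log(y/(1-y))$ and use the radial coordinate
\[
s(z)=\tfrac\beta2\Delta\,(\lg|z|^2-\lg x).
\]
Positive constants $c,C$ do not depend on $n$, and inequalities are asserted for large $n$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. A scalar added to a matrix stands for a multiple of the identity.

\begin{lemma}\label{par}
We have $h\to\infty$, $L\to\infty$, $\Delta/p\to0$ and $\Delta^2/k=O(\log p)$. Consequently $x\sim\rho$, $\delta\sim\Delta/p$, $n\delta\ge\Delta\to\infty$, and
\begin{equation}\label{scales}
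t=\frac{\delta}{1-\rho}\sim\frac\Delta h,\quad
\kappa\le\frac{1-\rho}{\sqrt h}\sim\frac{\delta}{\sqrt L},\quad
\omega=\frac{p\kappa}{\Delta}\le\frac1{\sqrt L},\quad
\frac{k}{np\delta^2}\sim\frac1L .
\end{equation}
For $0<|z|<1$ we have $\frac\beta2(I(|z|^2)-I(x))\ge s(z)$. Uniformly for bounded $s(z)$, the two sides differ by $o(1)$, and
\begin{equation}\label{window}
|z|^2=x\big(1+O(\kappa/\sqrt L)\big),\qquad 1-|z|^2\sim1-x,\qquad 1-\rho/|z|^2\sim\delta .
\end{equation}
Finally, if $v=\lg y-\lg\rho$, then
\begin{equation}\label{Iy}
I(y)\ge c(\sqrt h\,|v|-1),\qquad I(y)=\tfrac12hv^2e^{O(|v|)} .
\end{equation}
\end{lemma}

\Proof Since $\min(p,k)/2\le h\le\min(p,k)$, we have $h\to\infty$, and the right side of \eqref{xn} lies between $c\sqrt p$ and $Cp$. Also
\[
I(x)=k\varphi(1-\Delta/k)+p\varphi(1+\Delta/p).
\]
If $L$ were bounded along a subsequence, then $\Delta=o(\min(p,k))$ and $I(x)=O(1)$ there, contradicting \eqref{xn}. Thus $L\to\infty$, and so $I(x)\le C\log p$. This forces $\Delta/p\to0$. It also gives $\Delta^2/k=O(\log p)$, because $\varphi(\lambda)\ge(1-\lambda)^2/2$ on $(0,1)$. The relations \eqref{scales} follow by substitution.

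As functions of $\lg y$, the quantities $\log y$, $\log(1-y)$ and $I(y)$ have derivatives $1-y$, $-y$ and $ny-p$. The first two give \eqref{window}. The function $I$ is convex in $\lg y$, with second derivative $ny(1-y)$ between $he^{-|v|}$ and $he^{|v|}$. This gives \eqref{Iy}. The assertions about $I(|z|^2)$ follow from convexity and from $nx(1-x)/\Delta^2=O(1/L)$. \done

In Lemmas~\ref{FK}--\ref{moments} we take $\beta\in\{1,4\}$, so that $\beta=d^2$. Put $\sigma=1$ for $\beta=1$ and $\sigma=-1$ for $\beta=4$; then $d\sigma=2-\beta$. Let $\cS_r$ be the space of complex $dr\times dr$ matrices with $X^\top=\sigma X$, with Lebesgue measure on the independent entries. Let $\cC_r$ be the set of unitary matrices in $\cS_r$. It is a single orbit of the unitary congruences $X\mapsto U^\top XU$, and we give it the invariant probability measure. Then $\bS=U^\top J_nU$ is uniform on $\cC_n$, and $\bA=J_p^{-1}\bS_{11}$, where $\bS_{11}$ is the upper left $dp\times dp$ block. We fix an integer $m\ge1$ and put
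\[
\alpha=2/\beta,\qquad \ell=dm,\qquad m'=\beta m(m-1)/2,\qquad q=p-2m .
\]

Let $\mathsf X$ be the circularly symmetric complex Gaussian element of $\cS_r$ with
\begin{equation}\label{cov}
\E\,\mathsf X_{ab}\overline{\mathsf X_{a'b'}}=d^{-1}(\delta_{aa'}\delta_{bb'}+\sigma\delta_{ab'}\delta_{ba'}).
\end{equation}
For a holomorphic polynomial $f$ on $\cS_r$, set $\|f\|_{\mathsf X}^2=\E|f(\mathsf X)|^2$. For a partition $\mu$, set
\[
[y]_\mu=\prod_{(a,b)\in\mu}\big(y-(a-1)+\alpha(b-1)\big).
\]
The next lemma collects classical results of Hua, Schmid, and Faraut and Kor\'anyi; see \cite{FK1} and \cite[Chapters XI--XII]{FK2}. Part (iii) uses the value of a Jack polynomial at the identity~\cite{St}.

\begin{lemma}\label{FK}
(i) Under congruence by $GL(dr,\mathbb C)$, the polynomials on $\cS_r$ form a direct sum of inequivalent irreducible modules $\cP_\mu$, indexed by partitions with at most $r$ rows. The module $\cP_\mu$ is homogeneous of degree $|\mu|$. Its Young diagram is $(2\mu_1,2\mu_2,\dots)$ if $\beta=1$ and $(\mu_1,\mu_1,\mu_2,\mu_2,\dots)$ if $\beta=4$. The decomposition is compatible with regarding a polynomial of a corner as a polynomial of the whole matrix, and with restriction to corners.

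(ii) The $\cP_\mu$ are orthogonal both for $\|\cdot\|_{\mathsf X}$ and in $L^2(\cC_r)$. If $f\in\cP_\mu$ and $S$ is uniform on $\cC_r$, then $\E|f(S)|^2=\|f\|_{\mathsf X}^2/[r-1+\alpha]_\mu$.

(iii) The reproducing kernel $K_\mu$ of $(\cP_\mu,\|\cdot\|_{\mathsf X})$ is unchanged when zero rows and columns are appended to its arguments. For $G\in\cC_r$ we have $K_\mu(G,G)=c_\mu[r]_\mu$, where $c_\mu>0$ does not depend on $r$.
\end{lemma}

Now let $X$ be the upper left $d(p-m)\times d(p-m)$ block of a uniform element of $\cC_{n-2m}$. With $X_1$ of size $\ell\times\ell$ and $G=J_q^{-1}$, write
\begin{equation}\label{Sigma}
X=\begin{pmatrix}X_1&\sigma X_2^\top\\X_2&X_0\end{pmatrix},\qquad
\Sigma(u)=X_1+\sigma uX_2^\top(1-uGX_0)^{-1}GX_2 .
\end{equation}

\begin{lemma}\label{det}
Let $u_1,\dots,u_\ell\in\mathbb C$ and $\eta=1-\rho\max_i|u_i|^2$. For each $i$ choose a minor $\Sigma_i$ of $\Sigma(u_i)$, the empty minor $1$ being allowed, and let $j$ be the sum of their orders. Put
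\[
\Phi=\prod_{i=1}^\ell\det(1-u_iGX_0)\,\Sigma_i,\qquad
\Pi=\prod_{i,i'=1}^\ell(1-\rho u_i\bar u_{i'})^{-2}.
\]
There is $C$, depending only on $m$, such that $p,k,n\eta\ge C$ implies
\[
\E|\Phi|^2\le C(n\eta)^{-j}\,\Pi,\qquad\mbox{and, if }j=0,\quad
\Big|\frac{\E|\Phi|^2}{\Pi}-1\Big|\le C\Big(\frac1{n\eta}+\frac{k}{np\eta^2}\Big).
\]
\end{lemma}

\Proof {\it Step 1: a nonnegative expansion.} Regard $\Phi$ as a function of $X\in\cS_{q+m}$ and of an arbitrary $G\in\cS_q$; it is defined for every $q$. By the Schur complement formula, each factor of $\Phi$ is a bordered determinant. Hence it is a polynomial in $(X,G)$, and a linear combination of minors of $X$. In every monomial of $\Phi$, the degree in $X$ exceeds the degree in $G$ by $j$. Moreover, $\Phi$ is invariant under
\[
(X_1,X_2,X_0,G)\mapsto(X_1,\,U^\top X_2,\,U^\top X_0U,\,U^{-1}GU^{-\top}),\qquad U\in U(dq).
\]

Let $\Phi_{\mu\nu}$ be the component of $\Phi$ that lies in $\cP_\mu$ as a function of $X$ and in $\cP_\nu$ as a function of $G$. It is also invariant. It therefore defines an intertwining map from the irreducible $U(dq)$-module of type $\nu$ into $\cP_\mu$. By Schur's lemma, the images for different $\nu$ are orthogonal, and
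\[
\|\Phi_{\mu\nu}(\cdot,G)\|_{\mathsf X}^2=w_{\mu\nu}\,c_\nu^{-1}K_\nu(G,G)
\]
for some $w_{\mu\nu}\ge0$. Appending zero rows and columns to $G$ does not change $\Phi$. So by Lemma~\ref{FK}(i) and (iii), the numbers $w_{\mu\nu}$ do not depend on $q$.

If $w_{\mu\nu}\ne0$, then $|\mu|=|\nu|+j$, and $\nu\subset\mu$ by the branching rule for the general linear group. Also $\alpha\mu_1\le2m$. Indeed, the products of $\ell$ minors span a congruence-invariant space in which every coordinate of every weight is at most $2\ell$. For $G=J_q^{-1}$, Lemma~\ref{FK} now gives
\begin{equation}\label{expand}
\E|\Phi|^2=\sum_{\mu,\nu}w_{\mu\nu}\frac{[q]_\nu}{[n-2m-1+\alpha]_\mu},
\end{equation}
where $\nu$ has at most $q$ rows and $\mu$ has at most $q+m$ rows.

\smallskip
{\it Step 2: the generating function.} Put $\mathcal W(r)=\sum w_{\mu\nu}r^{|\nu|}$, summing over all partitions. Let $\Phi^{(b)}$ be the part of $\Phi$ of degree $b$ in $G$. Since $[q]_\nu\sim q^{|\nu|}$, the coefficient of $r^b$ in $\mathcal W$ is
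\[
\lim_{q\to\infty}q^{-b}\|\Phi^{(b)}(\cdot,J_q^{-1})\|_{\mathsf X}^2 .
\]
To evaluate it, take $X$ Gaussian and $G=J_q^{-1}$. We claim that the variables
\[
q^{-a/2}\Tr(GX_0)^a,\qquad X_1,\qquad \sigma q^{-a/2}X_2^\top(GX_0)^{a-1}GX_2\qquad(a\ge1)
\]
converge in all mixed moments to $\sqrt{2a}\,\xi_a$, $\mathsf X^{(0)}$ and $\mathsf X^{(a)}$. Here the $\xi_a$ are standard complex normal, the $\mathsf X^{(a)}$ are copies of $X_1$, and all are independent.

Draw a trace as a cycle and a matrix entry as a path, with an edge for each factor from $X$ and an interior vertex for each factor $G$. A Wick pairing, together with a choice of term in \eqref{cov} for each pair, links the interior vertices into closed loops. Each loop contains at least two vertices and contributes a factor of modulus $dq$, while each vertex carries the factor $q^{-1/2}$. Only pairings in which all loops have two vertices survive. These map every cycle or path isomorphically onto a conjugated one. A cycle of length $a$ has $2a$ such maps, each contributing $1$. A path has two, which give the two terms of \eqref{cov}. This is Wick's rule for the claimed limit.

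Each $\Phi^{(b)}$ is a fixed polynomial in these variables before normalization, and different degrees are orthogonal. Hence, for $r\max|u_i|^2<1$,
\[
\mathcal W(r)=\E\Big|\prod_{i=1}^\ell\exp\Big(-\sum_{a\ge1}\sqrt{2/a}\,(u_i\sqrt r)^a\xi_a\Big)\Sigma_i^\infty\Big|^2
=\prod_{i,i'}(1-ru_i\bar u_{i'})^{-2}\;\E\prod_i|\Sigma_i^\infty|^2,
\]
where $\Sigma_i^\infty$ is the chosen minor of $\sum_{a\ge0}(u_i\sqrt r)^a\mathsf X^{(a)}$. The last expectation equals $1$ if $j=0$. In general it is at most $C(1-r\max|u_i|^2)^{-j}$, by H\"older's inequality. Since $|1-\rho u_i\bar u_{i'}|\ge\eta$, for $\rho\le r\le\rho(1+3\eta/4)$ we get
\begin{equation}\label{W}
\mathcal W(r)\le C\eta^{-j}\Pi,\qquad\mbox{and, if }j=0,\quad
\mathcal W(r)=\Pi\Big(1+O\Big(\frac{r/\rho-1}{\eta}\Big)\Big).
\end{equation}

\smallskip
{\it Step 3: termwise comparison.} For a box $\square=(a,b)$ of $\mu$, put $c_\square=\alpha(b-1)-(a-1)-2m$. By Step 1, $c_\square\le0$. The numerator in \eqref{expand} is $\prod_{\square\in\nu}(p+c_\square)$, and the denominator is $\prod_{\square\in\mu}(n-1+\alpha+c_\square)$. Suppose that a column of $\mu$ exceeds the same column of $\nu$ by $j'\le j$ boxes. Its top $j'$ factors in the denominator are at least $n/2$. The others are the numbers $n-1+\alpha-j'+c_\square$, with $\square$ in that column of $\nu$. Therefore
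\[
\frac{[q]_\nu}{[n-2m-1+\alpha]_\mu}\le\Big(\frac2n\Big)^j\prod_{\square\in\nu}\frac{p+c_\square}{n-1-j+c_\square}
\le\Big(\frac2n\Big)^j\rho_*^{|\nu|},\qquad \rho_*=\frac p{n-1-j}.
\]
Since $\rho_*/\rho-1=O(1/n)$, the upper bounds follow from \eqref{W}.

Now let $j=0$, so that $\mu=\nu$. For $|\nu|<p/4$, each box satisfies
\[
1-\frac{p+c_\square}{\rho_*(n-1+\alpha+c_\square)}=\frac{p\alpha+|c_\square|(k-1)}{p(n-1+\alpha+c_\square)}
\le C\Big(\frac1n+\frac{|\nu|k}{np}\Big).
\]
So the coefficient of $w_{\nu\nu}$ in \eqref{expand} is at least
\[
\rho_*^{|\nu|}\Big(1-\frac{C|\nu|}n-\frac{C|\nu|^2k}{np}\Big).
\]
For $|\nu|\ge p/4$ this remains true, since the bound is negative. Finally, for $i=1,2$,
\[
\sum_\nu w_{\nu\nu}\rho_*^{|\nu|}|\nu|^i\le C\eta^{-i}\,\mathcal W(\rho_*(1+\eta/4))\le C\eta^{-i}\Pi .
\]
Together with \eqref{W}, this gives the lower bound. \done

We next describe the coordinates in which the factorial moments will be written. Let $z_1,\dots,z_m$ be distinct nonzero complex numbers and let $\tau_1,\dots,\tau_m$ be nonzero. Let $N$ be an $\ell\times\ell$ matrix that is strictly upper triangular in $d\times d$ blocks; it has $m'$ free entries. Let $Z_0$ be block diagonal with scalar blocks $z_i$, and put $Z=Z_0+N$. Denote the diagonal entries of $Z$ by $\zeta_1,\dots,\zeta_\ell$, and put $u_i=1/\zeta_i$. Let $F$ be the block upper triangular matrix with identity diagonal blocks such that $ZF=FZ_0$, and let $F_i$ be its $i$th block column. Define
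\begin{equation}\label{TM}
T=F^{-\top}\diag(\tau_iJ_1)F^{-1},\qquad M=TZ,\qquad
t_i'=|\tau_i|^2\det(F_i^*F_i)^{-2/d}\le|\tau_i|^2 .
\end{equation}
On the domain $\mathcal D=\{\|T\|<1,\ \|Z\|<1\}$, put $D_T=(1-T^*T)^{1/2}$, $D_M=(1-M^*M)^{1/2}$, and
\[
W=1-Z^*Z,\qquad R=D_TZD_M^{-1},\qquad Y=R^*R,\qquad R'=(1-RR^*)^{1/2}.
\]
Since $D_M^2=W+Z^*D_T^2Z$, we have $1-Y=D_M^{-1}WD_M^{-1}$. Finally, with $X$ as in \eqref{Sigma}, set
\begin{align}
H&=\prod_{i=1}^m|\tau_i|^{2-2\beta}\;|\det Z|^{dp+\sigma}(\det W)^{dk/2-\sigma-\ell}
(\det Y)^{(dp-\sigma)/2-\ell}\det(1-Y)^{dk/2+\sigma},\nonumber\\
\cJ&=\E\prod_{i=1}^\ell|\det(1-u_iGX_0)|^2\nonumber\\
&\qquad\times\big|\det\big(1-u_iD_TRR^*D_T^{-1}(Z^*)^{-1}+\sigma u_iD_TR'\Sigma(u_i)R'^\top TD_T^{-1}\big)\big|^2 .\label{J}
\end{align}

\begin{lemma}\label{KR}
For large $n$ and every measurable $f\ge0$,
\[
\E\sum_{j_1,\dots,j_m\ \rm distinct}f(\bz_{j_1},\bt_{j_1},\dots,\bz_{j_m},\bt_{j_m})
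=C_m\int_{\mathcal D}f(z_1,t_1',\dots,z_m,t_m')\,H\cJ\,dz\,d\tau\,dN,
\]
where the measures are complex Lebesgue measures and
\begin{equation}\label{Cm}
C_m\sim\Big(\frac{\beta np}{\pi}\Big)^{m'}\Big(\frac{\beta^2np}{4\pi^2}\Big)^m
\binom{dn}{dp}^{\ell}(dh)^{\ell(\ell+1)/2}(dn)^{-\ell^2}.
\end{equation}
\end{lemma}

\Proof We use three standard formulas; see \cite{Hua,Fo1}.
\begin{itemize}
\item[(a)] The $\ell\times\ell$ corner $M$ of a uniform element of $\cC_r$, $r\ge2m$, has density $\gamma_r\det(1-M^*M)^{(dr-\sigma)/2-\ell}$ on $\|M\|<1$. By Laplace's method, $\gamma_r\sim(dr/\pi)^{m'}(\beta r/2\pi)^m$ as $r\to\infty$.
\item[(b)] An $a\times\ell$ block $O_1$ of a Haar unitary matrix of order $a+b$, $b\ge\ell$, has density
$\pi^{-a\ell}\prod_{i=1}^\ell\frac{(a+b-i)!}{(b-i)!}\det(1-O_1^*O_1)^{b-\ell}$ on $\|O_1\|<1$.
\item[(c)] The Grassmannian of $\ell$-planes in $\mathbb C^a$ has volume $\pi^{\ell(a-\ell)}\prod_{i=1}^\ell\frac{(i-1)!}{(a-i)!}$.
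\end{itemize}

{\it Step 1: generic spectra.} Almost surely, $\bA$ has $p$ distinct nonzero eigenvalues, each with a $d$-dimensional eigenspace, and the lower left block $\bS_{21}$ is injective on the sum of any $m$ eigenspaces. Indeed, in the vector space $\cS_n$ the exceptional set is constructible and has Lebesgue measure zero, so it lies in the zero set of a nonzero polynomial. By Lemma~\ref{FK}(ii), this polynomial does not vanish identically on the connected real analytic manifold $\cC_n$. Its zero set there is therefore null.

Different eigenspaces are orthogonal for the bilinear form $J_p$. Hence the sums of $m$ eigenspaces are exactly the invariant $\ell$-planes on which $J_p$ is nondegenerate. If the columns of $V$ are an orthonormal basis of the eigenspace of $\bz_j$, then $V^\top J_pV=\tau J_1$ for a scalar $\tau$. The spectral projection is $V(\tau J_1)^{-1}V^\top J_p$, so $\bt_j=|\tau|^2$.

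\smallskip
{\it Step 2: the Kac--Rice formula.} Let $[V,Q]$ be unitary of order $dp$, where $V$ has $\ell$ columns. In this basis, write the bilinear forms $J_p$ and $\bS_{11}$ as
\[
\begin{pmatrix}T&\sigma T_1^\top\\T_1&T_2\end{pmatrix},\qquad
\begin{pmatrix}M&\sigma M_1^\top\\M_1&M_2\end{pmatrix}.
\]
Let $\widehat T$ and $\widehat M$ be the Schur complements of $T$ and $M$, and put $Z=T^{-1}M$ and $\psi=M_1-T_1Z$. Block elimination in $\bS_{11}=J_p\bA$ gives $\psi=\widehat TQ^*\bA V$. Thus $\psi$ is a section over the part of the Grassmannian where $T$ is invertible, and its zeros are the sums of $m$ eigenspaces.

At a zero, $\bA V=VZ$ and $\widehat TQ^*\bA Q=\widehat M$. In the chart $V+Qy$, the derivative of $Q^*\bA V$ is $y\mapsto Q^*\bA Qy-yZ$. So the real Jacobian of $\psi$ is
\begin{equation}\label{jac}
\prod_{i=1}^\ell|\det(\zeta_i\widehat T-\widehat M)|^2,
\end{equation}
where the $\zeta_i$ are the eigenvalues of $Z$. At a zero we also have
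\[
1-M^*M-M_1^*M_1=1-Z^*Z=V^*\bS_{21}^*\bS_{21}V,
\]
which is positive definite by Step 1. The parametrization \eqref{block} below shows that $\bS\mapsto(M,M_1)$ is a submersion at such points. We may thus apply the coarea formula to the manifold $\{(\bS,V):\psi=0\}$, as in \cite[Chapter 13]{BCSS}. It expresses the expected sum over the zeros of a function of $(T,M)$ as an integral over $V$ and $M$. The integrand is that function, times the density of $(M,\psi)$ at $(M,0)$, times the conditional expectation of \eqref{jac}.

\smallskip
{\it Step 3: the density and the conditional law.} For fixed $V$, the matrix $\bS$ in the new basis is still uniform on $\cC_n$. Unitarity and congruence invariance show that, given $M$, it equals
\begin{equation}\label{block}
\begin{pmatrix}M&\sigma D_M^\top O^\top\\OD_M&-O\bar MO^\top+O_\perp S'O_\perp^\top\end{pmatrix}.
\end{equation}
Here $O$ is a uniform $(dn-\ell)\times\ell$ isometry, $[O,O_\perp]$ is unitary, and $S'$ is independent and uniform on $\cC_{n-2m}$. Since $MD_M=D_M^\top M$, the Schur complement of $M$ in \eqref{block} is
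\[
-\sigma OM^{-1}O^\top+O_\perp S'O_\perp^\top .
\]
For uniform $V$, the matrix $T$ has the law in (a) with $r=p$. Applying the same parametrization to $J_p$, we can choose $Q$ so that
\[
T_1=\binom{D_T}{0},\qquad \widehat T=(-\sigma T^{-1})\oplus J_q .
\]
The condition $\psi=0$ then says that the first $dp-\ell$ rows of $O$ are $\binom R0$. We can take the corresponding rows of $O_\perp$ to be $(R'\oplus1,\ 0)$. Hence
\[
\zeta\widehat T-\widehat M=\big[-\sigma(\zeta T^{-1}-RM^{-1}R^\top)\big]\oplus\zeta J_q-(R'\oplus1)X(R'\oplus1)^\top ,
\]
with $X$ as in \eqref{Sigma}. The identities $D_T^\top T=TD_T$ and $Z^\top T=M$ give $R^\top T=MD_M^{-1}D_T$, and so
\[
RM^{-1}R^\top T=RD_M^{-1}D_T=RR^*D_T^{-1}(Z^*)^{-1}D_T .
\]
Take the Schur complement of $\zeta J_q-X_0$, multiply it on the right by $-\sigma T/\zeta$, and conjugate by $D_T$. This shows that the conditional expectation of \eqref{jac} is
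\begin{equation}\label{cexp}
|\det T|^{-2\ell}\,|\det Z|^{2(dp-\ell)}\,\cJ .
\end{equation}
By (a) and (b), the density of $T$ times the density of $(M,\psi)$ at $(M,0)$ is a constant times
\[
(\det D_T^2)^{(dp-\sigma)/2-\ell}(\det D_M^2)^{(dn-\sigma)/2-dp}\det(1-Y)^{dk-\ell}.
\]
Substitute $\det D_T^2=\det Y\det D_M^2/|\det Z|^2$ and $\det D_M^2=\det W/\det(1-Y)$. The product becomes
\begin{equation}\label{dens}
|\det Z|^{2\ell+\sigma-dp}(\det W)^{dk/2-\sigma-\ell}(\det Y)^{(dp-\sigma)/2-\ell}\det(1-Y)^{dk/2+\sigma}.
\end{equation}

\smallskip
{\it Step 4: triangular coordinates.} It remains to integrate over $(T,M)\in\cS_m^2$ and to sum over the orderings of the $m$ eigenvalues of $Z$. The integrand is invariant under simultaneous unitary congruence. Apply Step 2 to the pair $(T,M)$ under Lebesgue measure, with $d$-planes in place of $\ell$-planes. In a basis adapted to the first eigenspace, the corners of $T$ and $M$ are $\tau_1J_1$ and $z_1\tau_1J_1$, and their lower left blocks are $E$ and $z_1E$ for some matrix $E$. Let $T',M'$ be the Schur complements and put $Z'=T'^{-1}M'$. Up to the volume of the Grassmannian, the measure becomes
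\[
|\tau_1|^2\,|\det(z_1T'-M')|^{2d}\,d\tau_1\,dz_1\,dE\,dT'\,dM' .
\]
The lower right block of $Z$ is $Z'$, and its upper right block is $N_1=\sigma(\tau_1J_1)^{-1}E^\top(z_1-Z')$. Changing variables from $E$ to $N_1$ gives
\[
|\tau_1|^{2+2d(\ell-d)}\,|\det T'|^{2d}\,d\tau_1\,dz_1\,dN_1\,dT'\,dM' .
\]
By induction, $dT\,dM$ is replaced by
\begin{equation}\label{tri}
\frac{\pi^{m'}}{\prod_{i=1}^\ell(i-1)!}\,\prod_{i=1}^m|\tau_i|^{2+2\beta(m-1)}\,dz\,d\tau\,dN .
\end{equation}
The constant is the product over $i\le m$ of the volumes (c) for $d$-planes in $\mathbb C^{di}$.

The matrix $F^\top TF$ is block diagonal, because the eigenspaces are $T$-orthogonal. Its blocks are the successive pivots $\tau_iJ_1$. So $T$ is given by \eqref{TM}, and orthonormalizing $F_i$ shows that the mark of $z_i$ is $t_i'$. Since $|\det T|=\prod_i|\tau_i|^d$, multiplying \eqref{cexp}, \eqref{dens} and \eqref{tri} gives the formula, with
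\[
C_m=\pi^{m'}\gamma_p\gamma_n\prod_{i=1}^\ell\frac{(dn-\ell-i)!}{(dp-i)!\,(dk-i)!}.
\]
The $i$th factor is asymptotic to $\binom{dn}{dp}(dh)^i(dn)^{-\ell}$, which proves \eqref{Cm}. \done

When $m=1$, the matrix $Y$ is a scalar $y$, and $y/(1-y)=|z|^2(1-|\tau|^2)/(1-|z|^2)$. Thus $|z|^2=x$ and $|\tau|^2=t$ give $y=\rho$. Let $H_0$ be the value of $H$ at this point.

\begin{lemma}\label{const}
We have $C_m\sim C_1^m(dh\rho/\pi)^{m'}$, and
\begin{equation}\label{one}
C_1H_0\cdot\frac{2\pi x(1-x)}{\beta\Delta}\cdot\pi(1-t)\sqrt{\frac{4\pi}{\beta h}}\;\longrightarrow\;1 .
\end{equation}
\end{lemma}

\Proof The first assertion follows from \eqref{Cm}, since $\ell^2=m\beta+2m'$ and $\ell(\ell+1)/2=md(d+1)/2+m'$. Put $P=\rho^p(1-\rho)^k$. Stirling's formula and $d\sigma=2-\beta$ give
\begin{align*}
C_1&\sim\frac{\beta^2np}{4\pi^2}(2\pi)^{-d/2}(h/d)^{\beta/2}n^{-\beta}P^{-\beta},\\
H_0&=t^{1-\beta}(x/\rho)^{1-\beta/2}\rho^{-\beta}(1-\rho)^{2-\beta}(1-x)^{-2}P^\beta e^{-\beta I(x)/2}.
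\end{align*}
Use $x\sim\rho$, $t\sim\Delta/h$ and $x(1-t)/(1-x)=p/k$. The left side of \eqref{one} is then asymptotic to
\[
\sqrt{\pi\beta}\,(2\pi)^{-d/2}d^{-\beta/2}\;\frac p{\sqrt h}\,L^{-\beta/2}e^{-\beta I(x)/2}.
\]
The numerical factor is $1/\sqrt2$ for $\beta=1$ and $1/(4\sqrt\pi)$ for $\beta=4$. In both cases it equals $\Gamma(1+\beta/2)(2/\beta)^{\beta/2}/\sqrt{\pi\beta}$. So the expression equals $1$ by \eqref{xn}. \done

\begin{lemma}\label{tail}
For every $s_0\in\mathbb R$,
\[
\lim_{b\to\infty}\limsup_{n\to\infty}\E\,\#\{j:\ s(\bz_j)\ge s_0,\ s(\bz_j)+|\mathbf g_j|>b\}=0 .
\]
\end{lemma}

\Proof Take $m=1$ in Lemma~\ref{KR}, and write $x'=|z|^2$, $t'=|\tau|^2$, $s=s(z)$. Put $v_0=2s/(\beta\Delta)$ and $v=\lg y-\lg\rho$. Then
\[
1-t'=(1-t)e^{v-v_0},\qquad dx'\,dt'=x'(1-x')(1-t')\,dv_0\,dv .
\]
For $s\ge s_0$, Lemma~\ref{par} gives $\eta=1-\rho/x'\ge\delta/2$ and $1/(nx'\eta)\le C/\Delta\le Ct$. The $d\times d$ matrix in \eqref{J} is the scalar $1-y/x'=t'(1-y)$ plus a multiple of $\Sigma(1/z)J_1$ with coefficient of modulus $(1-y)\sqrt{t'/x'}$. Expanding in minors and applying Lemma~\ref{det}, we obtain
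\[
\cJ\le C\big[\delta^{-2}(1-y)^2\,t'(t'+t)\big]^\beta .
\]
Since $\delta=t(1-\rho)$, it follows that
\[
\Big(\frac{t'}t\Big)^{1-\beta}\cJ\le C\Big(\frac{1-y}{1-\rho}\Big)^{2\beta}\Big(1+\frac{t'}t\Big)^{\beta+1}.
\]
Here $t'/t\le1+\sqrt h(|v_0|+|v|)$, because $(1-t)/t=\omega\sqrt h\le\sqrt h$. Each of $x',1-x',y,1-y,1-t'$ is within a factor $e^{|v_0|+|v|}$ of its value at $(x,t)$.

Put $w=\sqrt h\,v$. By \eqref{one} and Lemma~\ref{par}, the intensity of the eigenvalues in the coordinates $(s,w)$ is at most
\[
C(1+|s|+|w|)^Ce^{C(|v_0|+|v|)}e^{-\beta(I(x')-I(x)+I(y))/2}\le Ce^{-s/2-c|w|},\qquad s\ge s_0 .
\]
The mark is $\sqrt{\beta h/2}\,(e^{v-v_0}-1)$, which stays bounded when $s$ and $w$ do. The lemma follows. \done

\begin{lemma}\label{moments}
The $m$th factorial moment measure of the points $(s(\bz_j),\arg\bz_j,\mathbf g_j)$ converges vaguely to the $m$-fold product of
\[
e^{-s}\,ds\;\frac{d\theta}{2\pi}\;\frac{e^{-g^2/2}}{\sqrt{2\pi}}\,dg .
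\]
\end{lemma}

\Proof Let $f\ge0$ be a continuous test function with compact support. In Lemma~\ref{KR}, use the variables $s_i=s(z_i)$, $\theta_i=\arg z_i$, $\vartheta_i=\arg\tau_i$, and
\[
\tilde g_i=\sqrt{\beta h/2}\;\frac{t-|\tau_i|^2}{1-t},\qquad \widetilde N=\frac{N}{\sqrt x\,\kappa}.
\]
Put $\chi=\det W/\prod_{i=1}^\ell(1-|\zeta_i|^2)$. At $Z_0^*Z_0=x$, $N=0$, $|\tau_i|^2=t$, the value of $H$ is $H_0^m(\rho(1-x))^{-2m'}$. Moreover
\[
(dh\rho/\pi)^{m'}(\rho(1-x))^{-2m'}(x\kappa^2)^{m'}\to(d/\pi)^{m'} .
\]
By Lemmas~\ref{par} and~\ref{const}, the integral of $f$ against the factorial moment measure is therefore
\begin{equation}\label{int}
(1+o(1))\int_{\mathcal D}f\,\Psi\,\cJ\,\prod_{i=1}^m\Big(\frac{|\tau_i|^2}t\Big)^{1-\beta}
\frac{e^{-s_i}\,ds_i\,d\theta_i\,d\tilde g_i\,d\vartheta_i}{(2\pi)^{5/2}}\;\Big(\frac d\pi\Big)^{m'}d\widetilde N .
\end{equation}
Here $f$ is evaluated at the marks determined by the $t_i'$, and
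\[
\Psi=\chi^{dk/2-\sigma-\ell}\prod_{i=1}^\ell\Big(\frac{y_i}\rho\Big)^{-\sigma/2-\ell}\Big(\frac{1-y_i}{1-\rho}\Big)^{\sigma}e^{-dI(y_i)/2},
\]
where $y_1,\dots,y_\ell$ are the eigenvalues of $Y$. We shall apply dominated convergence. All estimates below are on the support of $f$, where \eqref{window} holds.

\smallskip
{\it Step 1: decay of $\Psi$.} Let $Z_{(i)}$ be the leading block of $Z$ of order $i-1$, and let $w_i$ be the part of column $i$ above the diagonal. Successive Schur complements give
\begin{equation}\label{chi}
\chi=\prod_{i=2}^\ell\Big(1-\frac{w_i^*(1-Z_{(i)}Z_{(i)}^*)^{-1}w_i}{1-|\zeta_i|^2}\Big).
\end{equation}
The positive matrix $1-Z_{(i)}Z_{(i)}^*$ has trace at most $C(1-x)$, and $x\kappa^2/(1-x)^2\sim1/k$. Hence $\chi\le\exp(-c\|\widetilde N\|_2^2/k)$. Put
\[
v_i=\lg y_i-\lg\rho,\qquad v=\max_i|v_i|,\qquad
\Xi=(1+\|\widetilde N\|_2+\sqrt h\,v)\,e^{v}/\chi\ge1 .
\]
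By \eqref{Iy}, $\Psi\le C\chi^{k/3}e^{-c\sqrt h\,v}$. Since $k\to\infty$ and $h\to\infty$, for every fixed $b$ and all large $n$ we get
\begin{equation}\label{decay}
\Psi\le C_b\,\Xi^{-b}.
\end{equation}
We write $O_*(\epsilon)$ for a scalar or matrix whose norm is at most $C\Xi^C\epsilon$.

\smallskip
{\it Step 2: the matrices $Z$, $T$ and $R$.} Since $Z_0^{-1}N$ is nilpotent, $Z^{-1}=Z_0^{-1}+O_*(\kappa/\sqrt x)$. Together with \eqref{window}, this gives
\[
\Omega:=\frac{x}{1-x}(Z^*)^{-1}WZ^{-1}=\frac{x(ZZ^*)^{-1}-x}{1-x}=1+O_*(h^{-1/2}).
\]
Also $\det\Omega\sim\chi$, so $\Omega^{-1}=O_*(1)$. The numbers $y_i/(1-y_i)$ are the eigenvalues of $W^{-1}Z^*D_T^2Z$. As $x(1-t)/(1-x)=\rho/(1-\rho)$, it follows that
\begin{equation}\label{ev}
e^{v_1},\dots,e^{v_\ell}\ \mbox{ are the eigenvalues of }\ (1-t)^{-1}\Omega^{-1/2}D_T^2\,\Omega^{-1/2}.
\end{equation}
Consequently
\begin{equation}\label{DT}
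\frac{D_T^2}{1-t}=1+O_*(h^{-1/2}),\qquad (1-t)D_T^{-2}=O_*(1),\qquad \frac{T^*T}{t}=1+O_*(\omega).
\end{equation}
The matrix $RR^*$ has eigenvalues $y_i$, and $|y_i-\rho|\le\rho(1-\rho)ve^v$. By \eqref{scales},
\begin{equation}\label{RR}
RR^*=\rho\big(1+O_*(\delta/\sqrt L)\big),\qquad \|R'\|^2=O_*(1-\rho).
\end{equation}

On the support of $f$ we have $|\tau_i|^2\ge t_i'\ge t(1-C\omega)$ for every $i$. In particular, $(|\tau_i|^2/t)^{1-\beta}\le C$. On the other hand,
\[
\prod_{i=1}^m(|\tau_i|^2/t)^d=\det(T^*T/t)=1+O_*(\omega).
\]
These bounds imply $|\tau_i|^2=t(1+O_*(\omega))$ for every $i$, that is,
\begin{equation}\label{gbound}
\tilde g_i=O_*(1).
\end{equation}

\smallskip
{\it Step 3: the Jacobian.} In Lemma~\ref{det} we now have $\eta\sim\delta$. The diagonal matrix $1-\rho u_i\bar Z_0^{-1}$ has an inverse of norm at most $1/\eta$. By \eqref{scales}, \eqref{DT} and \eqref{RR}, the $\ell\times\ell$ matrix in \eqref{J} equals
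\[
(1-\rho u_i\bar Z_0^{-1})\big(1+E_i+E_i'\sqrt{n\delta}\,\Sigma(u_i)E_i''\big).
\]
The matrices $E_i,E_i',E_i''$ do not depend on $X$, and
\[
E_i=O_*(L^{-1/2}),\qquad
\|E_i'\|^2\|E_i''\|^2=O_*\Big(\frac{(1-\rho)^2t}{nx\delta^3}\Big)=O_*\Big(\frac{kx}{\Delta^2}\Big)=O_*(L^{-1}).
\]
The diagonal factors contribute
\[
\prod_{i=1}^\ell|\det(1-\rho u_i\bar Z_0^{-1})|^2=\Pi^{-1},
\]
which exactly cancels the factor $\Pi$ in Lemma~\ref{det}. Expand the product of the remaining determinants in minors of the matrices $\sqrt{n\delta}\,\Sigma(u_i)$. The constant term is $1+O_*(L^{-1/2})$, and every other coefficient is $O_*(L^{-1/2})$. Lemma~\ref{det}, \eqref{scales} and the triangle inequality in $L^2$ yield
\begin{equation}\label{Jone}
\cJ=1+O_*(L^{-1/2}).
\end{equation}
No separation between the $z_i$ has been used.

By \eqref{decay}, \eqref{gbound} and \eqref{Jone}, the integrand in \eqref{int} is at most
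\[
C_b\Big(1+\|\widetilde N\|_2+\sum_i|\tilde g_i|\Big)^{-b}
\]
for any fixed $b$ and large $n$. The remaining variables range over a compact set, so this is an integrable bound when $b$ is large.

\smallskip
{\it Step 4: the pointwise limit.} Fix all the integration variables, with the $\theta_i$ distinct. Then $F=1+O(\kappa)$, and $\kappa=o(\omega)$ by Lemma~\ref{par}. Hence $t_i'=|\tau_i|^2+o(t\omega)$, so the marks converge to the $\tilde g_i$. Let $\Theta$ and $\widetilde G$ be block diagonal with scalar blocks $e^{\mathrm i\theta_i}$ and $\tilde g_i$. We have
\[
\sqrt h\Big(\frac{D_T^2}{1-t}-1\Big)\to\sqrt{2/\beta}\;\widetilde G,\qquad
\sqrt h\,(\Omega-1)\to-(\widetilde N\Theta^*+\Theta\widetilde N^*).
\]
In particular, the point lies in $\mathcal D$ for large $n$. By \eqref{ev} and \eqref{Iy},
\[
\frac d2\sum_{i=1}^\ell I(y_i)\to\frac d4\Big\|\sqrt{2/\beta}\,\widetilde G+\widetilde N\Theta^*+\Theta\widetilde N^*\Big\|_2^2
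=\frac12\sum_{i=1}^m\tilde g_i^2+\frac d2\|\widetilde N\|_2^2 .
\]
In \eqref{chi} we now have $1-Z_{(i)}Z_{(i)}^*=(1-x)(1+o(1))$, so $\chi^{dk/2-\sigma-\ell}\to\exp(-\frac d2\|\widetilde N\|_2^2)$. Therefore
\[
\Psi\to\exp\Big(-\frac12\sum_i\tilde g_i^2-d\|\widetilde N\|_2^2\Big).
\]
Finally, $\Xi$ stays bounded, so $\cJ\to1$, and $|\tau_i|^2/t\to1$. The $\widetilde N$-integral of $(d/\pi)^{m'}e^{-d\|\widetilde N\|_2^2}$ is $1$. Dominated convergence in \eqref{int} completes the proof. \done

\begin{lemma}\label{unitary}
Let $\beta=2$. For each $m$, the $m$th factorial moment measure of the points $(s(\bz_j),\arg\bz_j)$ converges vaguely to the $m$-fold product of $e^{-s}\,ds\,d\theta/(2\pi)$. For each $s_0$, the intensity of the $s(\bz_j)$ is at most $Ce^{-s}$ on $s\ge s_0$.
\end{lemma}

\Proof By~\cite{ZS}, the eigenvalues are determinantal with kernel
\[
K(z,w)=\frac k\pi\big[(1-|z|^2)(1-|w|^2)\big]^{(k-1)/2}\sum_{j=0}^{p-1}a_j(z\bar w)^j,\qquad a_j=\binom{j+k}k .
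\]
We have $a_{p-1}=\rho\binom nk$ and
\[
\frac{a_{p-1-i}}{a_{p-1}}=\prod_{r=1}^i\frac{p-r}{n-r}\le\rho^i .
\]
For $i=O(1/\delta)$ this ratio is $\rho^i(1+O(i^2k/(np)))\sim\rho^i$, by \eqref{scales}. So, with $x'=|z|^2$, the intensity of the $s(\bz_j)$ is at most
\[
\frac{h}{\Delta(1-\rho/x')}\binom nkx'^p(1-x')^k\sim\frac{\delta}{1-\rho/x'}\cdot\frac{p\,e^{-I(x')}}{L\sqrt{2\pi h}},
\]
with asymptotic equality for bounded $s$. By \eqref{xn} and Lemma~\ref{par}, the intensity tends to $e^{-s}$ and is at most $Ce^{-s}$ on $s\ge s_0$.

For bounded $s(z)$ and $s(w)$, the numbers $a_j|zw|^j$ increase in $j$. Summation by parts gives
\[
\frac{|K(z,w)|}{\sqrt{K(z,z)K(w,w)}}\le\frac{C\delta}{|e^{\mathrm i\arg z}-e^{\mathrm i\arg w}|},
\]
which tends to $0$ for fixed distinct arguments. Thus the correlation functions factorize in the limit almost everywhere. Hadamard's inequality provides the domination. \done

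\noindent{\it Proof of Theorems~\ref{gumbel} and~\ref{poisson}.} Let $\beta=1$ or $4$. A Poisson process is determined by its factorial moment measures. So Lemma~\ref{moments} shows that the points $(s(\bz_j),\arg\bz_j,\mathbf g_j)$ converge in distribution, in the vague topology, to the Poisson process with the intensity given there. By Lemma~\ref{tail}, outside an event of arbitrarily small probability, all points with $s(\bz_j)>s_0$ lie in a fixed compact set. The restriction to $s>s_0$ therefore converges as a finite point process. For $\beta=2$, Lemma~\ref{unitary} gives the same conclusion without the marks.

It remains to pass to the linear scale. The function $s(z)$ increases with $|z|$, vanishes at $|z|=A_n$, and has radial derivative $\beta\Delta/(|z|(1-|z|^2))$. By \eqref{window},
\[
s(z)=\frac{|z|-A_n}{B_n}+o(1)
\]
uniformly for bounded $s(z)$. This proves Theorem~\ref{poisson}. The limiting process has no point above $s_0$ with probability $\exp(-e^{-s_0})$. Hence
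\[
\mathbb P\Big(\max_{1\le j\le p_n}|\bz_j|\le A_n+s_0B_n\Big)\to\Lambda(s_0)
\]
for every $s_0\in\mathbb R$, which is Theorem~\ref{gumbel}. \done

\end{document}
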